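# TRISECT: Variance-Aware Private Mean Estimation Without Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Aumüller, Lebeda, Nelson and Pagh showed that the mean of a well-concentrated distribution with coordinate-wise standard deviations $\sigma\in\mathbf R^d$ can be estimated under $\rho$-zCDP at a privacy cost of $\tilde O(\|\sigma\|_1/(n\sqrt\rho))$ in $\ell_2$ error. Their proof analyzes private medians, a private clipping threshold, clipping bias and noise. We give a shorter proof that replaces these four steps by one induction. Our estimator, TRISECT, keeps a cube around the empirical mean and repeatedly discards a third of each side, guided by the signs of a noisy clipped mean. The cubes are nested, so the estimator need not detect when clipping starts to distort the data. The only facts about privacy that we use are the Gaussian mechanism and composition. The proof also needs fewer hypotheses than the original, and it extends to $\ell_p$ error.

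## 1 Introduction

A private estimate of a high-dimensional mean should not pay equally for all coordinates when most of them barely vary. Aumüller, Lebeda, Nelson and Pagh [1] made this precise with their algorithm PLAN. It divides each coordinate by the square root of its estimated standard deviation before clipping and adding noise. This improves the privacy error from $\sqrt d\,\|\sigma\|_2/(n\sqrt\rho)$ to $\|\sigma\|_1/(n\sqrt\rho)$, up to logarithmic factors.

The rescaling is a short calculation. Most of the work in [1] concerns where to clip. The center comes from $d$ private medians, and the radius from one more private quantile. The analysis imports a rank-error guarantee from [7] and combines it with Chebyshev and Chernoff bounds to locate the medians. It then bounds the number and lengths of the clipped vectors, and finally the radius and the noise. We show that this work can be avoided.

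**Motivating example.** A tempting shortcut is to rescale the data and then shrink a clipping ball down to a preset radius, as in CoinPress [3]. But the hypotheses of the theorem do not reveal that radius. If $\sigma=(s,\dots,s)$, then $\hat\sigma=(1,\dots,1)$ is a permitted estimate for every $s>1/2$. The algorithm has to adapt to an unknown scale, which is usually done with a private quantile or a private stopping test.

We let the search run past the right scale instead. Above that scale nothing is clipped, so the current cube keeps the empirical mean. Below it the search may take wrong turns, but it cannot leave a cube that is already small enough.

**Scope.** The input consists of $n$ independent samples from a distribution $\mathcal D$ on $[-M,M]^d$, where $M\ge1$ is known. The distribution has mean $\mu$ and coordinate-wise standard deviations $\sigma$. As in [1], a public estimate $\hat\sigma$ is given. Privacy must hold for all inputs, whatever their origin.

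**Our results.** We prove the main theorem of [1] in the following form. Well-concentrated distributions are defined in Section 4.

**Theorem 1.1** (cf. [1, Theorem 1.1]). *Let $\mathcal D$ be $\sigma$-well concentrated, and let $\hat\sigma$ be given with $\|\sigma-\hat\sigma\|_\infty<\|\sigma\|_1/d$. There is a $\rho$-zCDP algorithm that, for $n=\tilde\Omega(\sqrt{d/\rho})$, estimates $\mu$ with expected $\ell_2$ error*

$$\tilde O\left(1+\frac{\|\sigma\|_2}{\sqrt n}+\frac{\|\sigma\|_1}{n\sqrt\rho}\right).$$

*The notation hides factors polylogarithmic in $d$, $n$ and $M$.*

Theorem 4.4 gives explicit constants. The shorter argument also yields a little more than the original:

- The additional requirement $n=\tilde\Omega(1/\rho)$ in [1, Theorem 1.1] is dropped.
- Only one of the two concentration conditions of [1] is used.
- The analysis in [1] assumes $\hat\sigma_i\ge\sigma_i\ge1$ and treats small variances separately. We need neither inequality.

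The theorem asserts that an estimator exists, and we prove it with a new one. We do not reanalyze PLAN, to which the detailed statements in [1] attach the same error bound.

## 2 Preliminaries

### 2.1 Differential privacy

Two datasets of $n$ vectors are *neighbors* if they differ in one vector. A mechanism is *$\rho$-zCDP* if, on any two neighbors and for every $\gamma>1$, its output distributions have Rényi divergence of order $\gamma$ at most $\rho\gamma$. We use two standard results of Bun and Steinke [4].

**Lemma 2.1** (Gaussian mechanism). *If $\|f(x)-f(x')\|_2\le\Delta$ for all neighbors $x,x'$, then releasing $f(x)+\mathcal N(0,s^2\mathbf I)$ is $\Delta^2/(2s^2)$-zCDP.*

**Lemma 2.2** (Composition and post-processing). *Run $T$ mechanisms in sequence, each of which is $(\rho/T)$-zCDP for every fixed value of the earlier outputs. Then any function of their outputs is $\rho$-zCDP.*

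### 2.2 Notation

We write $\operatorname{clip}_C(z)=\min\{1,C/\|z\|_2\}\,z$, with $\operatorname{clip}_C(0)=0$. The function $\operatorname{sign}$ acts on each coordinate, with $\operatorname{sign}(0)=1$. A bar denotes an empirical mean, as in $\bar x=\frac1n\sum_j x^{(j)}$.

## 3 Algorithm

### 3.1 TRISECT overview

The search maintains a cube $Q_t=c_t+[-h_t,h_t]^d$. It clips at a fixed multiple of $h_t$, chosen as large as the privacy budget allows.

> **Algorithm 1: TRISECT**
>
> **Input:** $y^{(1)},\dots,y^{(n)}\in\mathbf R^d$.
>
> **Parameters:** coordinate bound $B$, number of rounds $T$, budget $\rho$.
>
> 1. Set $c_0=0$, $K=n\sqrt\rho/(6T)$, and $h_t=(2/3)^tB$ for $0\le t\le T$.
> 2. For $t=0,\dots,T-1$, draw $\eta_t\sim\mathcal N\big(0,\tfrac{h_t^2}{18T}\mathbf I\big)$ and set
>
> $$g_t=\frac1n\sum_{j=1}^n\operatorname{clip}_{Kh_t}\big(y^{(j)}-c_t\big)+\eta_t,\qquad c_{t+1}=c_t+\frac{h_t}{3}\operatorname{sign}(g_t).$$
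>
> 3. Return $c_T$.

In coordinate $i$, the update removes the lowest third of the current interval if $g_{t,i}\ge0$, and the highest third otherwise. Hence, whatever the data and the noise,

$$Q_0\supseteq Q_1\supseteq\dots\supseteq Q_T\ni c_T. \tag{1}$$

### 3.2 Scaling

We use the square-root scaling of [1], with normalized weights

$$w_i=\frac{|\hat\sigma_i|}{\|\hat\sigma\|_1}+\frac1d,\qquad\text{so that}\qquad \sum_i w_i=2\quad\text{and}\quad w_i\ge\frac1d .$$

The hypothesis on $\hat\sigma$ excludes $\hat\sigma=0$, because some $\sigma_i$ is at least $\|\sigma\|_1/d$.

Given samples $x^{(1)},\dots,x^{(n)}$, our estimator runs TRISECT on $y^{(j)}_i=x^{(j)}_i/\sqrt{w_i}$ with $B=M\sqrt d$. It returns the vector $\tilde\mu$ with $\tilde\mu_i=\sqrt{w_i}\,c_{T,i}$.

## 4 Analysis

We recall the concentration assumption of [1, Definition 4.1]. Its tail bound $\exp(-\Omega(t))$ is written here as $Ae^{-\kappa t}$, for constants $A\ge1$ and $\kappa>0$ that the algorithm does not need to know.

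**Definition 4.1.** The distribution $\mathcal D$ is *$\sigma$-well concentrated* if, for $X\sim\mathcal D$, all $t>\ln d$, and all $v$ with $\sigma_i\le v_i<\sigma_i+\|\sigma\|_1/d$,

$$\Pr\Big[\sum_i (X_i-\mu_i)^2/v_i>t\|\sigma\|_1\Big]\le Ae^{-\kappa t}, \tag{2}$$

and the same bound holds for $\Pr\big[\|X-\mu\|_2^2>t\|\sigma\|_2^2\big]$.

We use only (2).

### Analysis outline

*Privacy.* Given $c_t$, replacing one vector changes the clipped mean in round $t$ by at most $2Kh_t/n$. By Lemma 2.1, releasing $g_t$ is zCDP with parameter

$$\frac{(2Kh_t/n)^2}{2h_t^2/(18T)}=\frac{36TK^2}{n^2}=\frac\rho T .$$

By Lemma 2.2, TRISECT is $\rho$-zCDP. The weights do not depend on the data, so $\tilde\mu$ is $\rho$-zCDP too.

*Utility.* Let $r=\max_j\|y^{(j)}-\bar y\|_2$ be the radius of the scaled data. Part 1 bounds the error of the search in terms of $r$, for any fixed dataset. Part 2 bounds $\mathbf E[r]$.

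### 4.1 Part 1: Bounding the search error

**Lemma 4.2.** *Fix $y^{(1)},\dots,y^{(n)}\in[-B,B]^d$. If $n\ge12T\sqrt{d/\rho}$, then*

$$\mathbf E\|c_T-\bar y\|_\infty\le\frac{24\,T\,r}{n\sqrt\rho}+6Bd\,e^{-T/3}.$$

*Proof.* The assumption on $n$ says that $K\ge2\sqrt d$. Let $\tau$ be the first $t\le T$ with $Kh_t<2r$, or $\tau=T$ if there is none. Suppose for now that

$$\|\eta_t\|_\infty\le h_t/3\quad\text{for all }t<T. \tag{3}$$

We show by induction that $\bar y\in Q_t$ for all $t\le\tau$. This holds for $t=0$. If $t<\tau$ and $\bar y\in Q_t$, then for every $j$,

$$\|y^{(j)}-c_t\|_2\le r+\sqrt d\,h_t\le Kh_t .$$

So nothing is clipped, and $g_t=\bar y-c_t+\eta_t$. If $g_{t,i}\ge0$, then (3) gives $\bar y_i\ge c_{t,i}-h_t/3$, so removing the lowest third does not remove $\bar y_i$. The case $g_{t,i}<0$ is symmetric. Hence $\bar y\in Q_{t+1}$.

By (1), the cube $Q_\tau$ contains $c_T$ as well as $\bar y$. Therefore

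$$\|c_T-\bar y\|_\infty\le2h_\tau\le 4r/K+2h_T .$$

The threshold $h_t/3$ is $\sqrt{2T}$ standard deviations of a coordinate of $\eta_t$. By the Gaussian tail bound and a union bound, (3) fails with probability at most $2Td\,e^{-T}$. In that case the error is at most $2B$, since $c_T,\bar y\in Q_0$. The expected error is thus at most

$$4r/K+2B(2/3)^T+4BTd\,e^{-T}.$$

The lemma follows from $2/3\le e^{-1/3}$ and $T\le e^{2T/3}$. ∎

### 4.2 Part 2: Bounding the radius

Put $\Lambda=\ln d+(1+\ln(An))/\kappa$.

**Lemma 4.3.** *Under the hypotheses of Theorem 1.1, $\mathbf E[r]\le2\sqrt{2\Lambda}\,\|\sigma\|_1$.*

*Proof.* Let $v_i=\sigma_i+\|\sigma\|_1/(2d)$, which is a permitted choice in (2). The hypothesis on $\hat\sigma$ gives $\|\hat\sigma\|_1\le2\|\sigma\|_1$, and then

$$2\|\sigma\|_1w_i\ge|\hat\sigma_i|+2\|\sigma\|_1/d\ge v_i .$$

Let $\nu_i=\mu_i/\sqrt{w_i}$ and $V_j=\|\sigma\|_1^{-1}\sum_i(x^{(j)}_i-\mu_i)^2/v_i$. Then $\|y^{(j)}-\nu\|_2^2\le2\|\sigma\|_1^2V_j$. A ball around $\nu$ that contains every $y^{(j)}$ also contains $\bar y$, so

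$$r\le2\max_j\|y^{(j)}-\nu\|_2\le2\|\sigma\|_1\sqrt{2\max_jV_j}.$$

With $t_0=\ln d+\ln(An)/\kappa$, condition (2) and a union bound give

$$\mathbf E\big[\max_jV_j\big]\le t_0+\int_{t_0}^\infty nAe^{-\kappa t}\,dt\le\Lambda .$$

Jensen's inequality finishes the proof. ∎

### 4.3 Proof of Theorem 1.1

Theorem 1.1 is the case $\alpha=1$ of the following statement.

**Theorem 4.4.** *Let $0<\alpha\le M$ and $T=\lceil3\ln(9Md^{3/2}/\alpha)\rceil$. The estimator $\tilde\mu$ is $\rho$-zCDP. If $\mathcal D$ is $\sigma$-well concentrated, $\|\sigma-\hat\sigma\|_\infty<\|\sigma\|_1/d$, and $n\ge12T\sqrt{d/\rho}$, then*

$$\mathbf E\|\tilde\mu-\mu\|_2\le\alpha+\frac{\|\sigma\|_2}{\sqrt n}+96\,T\sqrt\Lambda\,\frac{\|\sigma\|_1}{n\sqrt\rho}.$$

*Proof.* Privacy was shown above. Since $w_i\ge1/d$, the scaled data lie in $[-B,B]^d$. Since $\sum_iw_i=2$,

$$\|\tilde\mu-\bar x\|_2^2=\sum_iw_i(c_{T,i}-\bar y_i)^2\le2\|c_T-\bar y\|_\infty^2 .$$

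Apply Lemma 4.2 conditionally on the samples, and then Lemma 4.3:

$$\mathbf E\|\tilde\mu-\bar x\|_2\le\sqrt2\left(\frac{24\,T\,\mathbf E[r]}{n\sqrt\rho}+6Md^{3/2}e^{-T/3}\right)\le96\,T\sqrt\Lambda\,\frac{\|\sigma\|_1}{n\sqrt\rho}+\alpha .$$

Finally, $\mathbf E\|\bar x-\mu\|_2\le(\mathbf E\|\bar x-\mu\|_2^2)^{1/2}=\|\sigma\|_2/\sqrt n$. ∎

### 4.4 General $\ell_p$ error

Lemma 4.2 controls every coordinate, so the $\ell_p$ bound of [1, Theorem 4.5] needs only different weights.

Fix an integer $p\ge1$. For $p\ge2$, let $\sigma_i^p=\mathbf E|X_i-\mu_i|^p$. For $p=1$, let $\sigma_i$ be the standard deviation, as in the example of binary data in [1]. Put $q=2p/(p+2)$ and $S=\sum_i\sigma_i^q=\|\sigma\|_q^q$. One of the two conditions for being $(\sigma,p)$-well concentrated [1, Definition 4.4] is that

$$\Pr\Big[\sum_i(X_i-\mu_i)^2/v_i^{4/(p+2)}>tS\Big]\le Ae^{-\kappa t} \tag{4}$$

whenever $t>\ln d$ and $\sigma_i^q\le v_i^q<\sigma_i^q+S/d$ for all $i$.

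**Theorem 4.5.** *Assume (4), and let $\hat\sigma\ge0$ be given with $|\hat\sigma_i^q-\sigma_i^q|<S/d$ for all $i$. Let $0<\alpha\le M$ and $T=\lceil3\ln(12Md^2/\alpha)\rceil$. There is a $\rho$-zCDP estimator that, for $n\ge12T\sqrt{d/\rho}$, satisfies*

$$\mathbf E\|\tilde\mu-\mu\|_p\le\alpha+O_p\left(\frac{\|\sigma\|_p}{\sqrt n}\right)+192\,T\sqrt\Lambda\,\frac{\|\sigma\|_q}{n\sqrt\rho}.$$

*Proof.* Take $w_i=\hat\sigma_i^q/\|\hat\sigma\|_q^q+1/d$. Divide coordinate $i$ by $w_i^{1/p}$, run TRISECT with $B=Md^{1/p}$, and undo the scaling. This is $\rho$-zCDP, and $\|\tilde\mu-\bar x\|_p\le2^{1/p}\|c_T-\bar y\|_\infty$.

Let $v_i^q=\sigma_i^q+S/(2d)$. As in Lemma 4.3, $2Sw_i\ge v_i^q$. Let $\nu_i=\mu_i/w_i^{1/p}$, and let $V_j$ be the sum in (4) at $X=x^{(j)}$, divided by $S$. Since $2q/p=4/(p+2)$ and $q(1+2/p)=2$,

$$\|y^{(j)}-\nu\|_2^2\le(2S)^{2/p}\,S\,V_j=2^{2/p}\|\sigma\|_q^2\,V_j .$$

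Again $\mathbf E[\max_jV_j]\le\Lambda$, so $\mathbf E[r]\le2^{1+1/p}\sqrt\Lambda\,\|\sigma\|_q$. Lemma 4.2 now bounds $\mathbf E\|\tilde\mu-\bar x\|_p$ by the first and third terms of the claim.

It remains to bound the sampling error. For $p=1$, we have $\mathbf E|\bar x_i-\mu_i|\le\sigma_i/\sqrt n$. For $p\ge2$, the Marcinkiewicz–Zygmund inequality [10] states that $\mathbf E|\sum_jZ_j|^p\le C_p\,\mathbf E(\sum_jZ_j^2)^{p/2}$ for independent centered $Z_j$. By convexity, it gives $\mathbf E|\bar x_i-\mu_i|^p\le C_p\,\sigma_i^p\,n^{-p/2}$. In both cases, summing over $i$ and applying Jensen's inequality yields $\mathbf E\|\bar x-\mu\|_p=O_p(\|\sigma\|_p/\sqrt n)$. ∎

## 5 Generic Bounds Without Variance Estimates

When no $\hat\sigma$ is available, TRISECT can be run on the unscaled data. This gives a diameter bound of the kind proved in [7] and in [1, Section 6].

**Corollary 5.1.** *Let $x^{(1)},\dots,x^{(n)}\in[-M,M]^d$ have Euclidean diameter $W$. Let $0<\alpha\le M$ and $T=\lceil3\ln(6Md^{3/2}/\alpha)\rceil$. If $n\ge12T\sqrt{d/\rho}$, then TRISECT with $B=M$ satisfies*

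$$\mathbf E\|c_T-\bar x\|_2\le\alpha+24\,T\sqrt{\frac d\rho}\,\frac Wn .$$

*Proof.* Use Lemma 4.2 with $r\le W$ and $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_\infty$. ∎

## 6 Related Work

**Variance-aware estimation.** The theorem, the concentration assumption and the scaling exponents are due to Aumüller et al. [1]. Their use of private medians and a private clipping quantile follows Huang, Liang and Yi [7], who compute quantiles by noisy binary search.

Dagan et al. [5] combine the same scaling with the FriendlyCore filter [13]. For subgaussian data with a known covariance proxy, they remove the $\sqrt d$ sample requirement, and they show that the rate is nearly optimal. Their result is for $(\varepsilon,\delta)$-privacy, so it does not give Theorem 1.1. Gaucher et al. [6] show that such dimension-free guarantees are impossible when the covariance is unknown.

**Clipping to shrinking regions.** Repeatedly clipping to a shrinking confidence region is the idea of CoinPress [3], which builds on [9]. Its mean estimator assumes that the scale of the data is known up to a constant.

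The closest algorithm to ours is that of Sopa, Avella Medina and Rush [12], which adapts to an unknown radius. It halves a ball until a private count reports too many points outside, and then releases a noisy trimmed mean. TRISECT has no count, stopping rule or final estimation step. The guarantee in [12] is also stated in $\ell_2$, and converting such a bound back from the scaled coordinates can lose a factor $\sqrt d$. The $\ell_\infty$ bound of Lemma 4.2 avoids this loss.

**Adapting to an unknown scale.** Running geometrically shrinking phases past the right scale, because late phases can do little harm, is an idea from optimization. It appears in work of Juditsky and Nesterov [8], and in private optimization in work of Asi, Levy and Duchi [2]. Ramdas and Singh [11] use shrinking phases with noisy gradient signs. Our contribution is to apply this idea to the clipping radius, using nested cubes, so that Theorem 1.1 reduces to the induction in Lemma 4.2.

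## 7 Conclusion and Future Work

Variance-aware private mean estimation follows from rescaling and one nested search. Clipping bias never has to be estimated: it is zero before round $\tau$, and the nesting makes it irrelevant afterwards.

We chose the parameters to keep the proof short. We have not evaluated TRISECT empirically, and we do not claim that it improves on PLAN in practice.

**Future work.** The factor $T$ in the privacy error comes from the equal split of the budget over the rounds and from the union bound. It would be interesting to reduce it without lengthening the proof. Another question is whether the maximum defining $r$ can be replaced by an average, which would extend the argument to heavier tails.

## References

[1] M. Aumüller, C. J. Lebeda, B. Nelson and R. Pagh. PLAN: Variance-aware private mean estimation. *Proceedings on Privacy Enhancing Technologies* 2024(3):606–625. Statement numbers refer to arXiv:2306.08745.

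[2] H. Asi, D. Levy and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021. arXiv:2108.02391.

[3] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020. arXiv:2006.06618.

[4] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[5] Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou and N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. *NeurIPS*, 2024. arXiv:2411.00775.

[6] R. Gaucher, E. Linder, A. Smith, J. Ullman and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[7] Z. Huang, Y. Liang and K. Yi. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021. arXiv:2106.00463.

[8] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems* 4(1), 2014.

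[9] G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[10] J. Marcinkiewicz and A. Zygmund. Sur les fonctions indépendantes. *Fundamenta Mathematicae* 29, 1937.

[11] A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. *ALT*, 2013.

[12] G. Sopa, M. Avella Medina and C. Rush. Differentially private inference for longitudinal linear regression. arXiv:2601.10626, 2026.

[13] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022. arXiv:2110.10132.
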